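\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{maintheorem}{Result}

\newcommand\cA{{\mathcal A}}
\newcommand\cH{{\mathcal H}}
\newcommand\cL{{\mathcal L}}
\newcommand\cN{{\mathcal N}}
\newcommand\cP{{\mathcal P}}
\newcommand\cQ{{\mathcal Q}}
\newcommand\cT{{\mathcal T}}
\newcommand\bE{{\mathbb E}}
\newcommand\bP{{\mathbb P}}
\newcommand\bR{{\mathbb R}}
\newcommand\zz{{\mathbf z}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\jb}[1]{\langle#1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title[Optimal response for SDE by global kernel perturbations]{Optimal response for stochastic differential equations by global kernel perturbations: the critical growth of the drift}
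\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a dissipative stochastic differential equation on $\bR^d$ with additive noise, sampled with a time step $T$. Del Sarto, Galatolo and Jain maximised the linear response of an observable over $L^2$ perturbations of the transition kernel supported in a compact set. We ask when the restriction on the support can be removed.

Among dissipative drifts of size $O(|x|^p)$, there is one whose optimal response stays bounded as the support grows, for every smooth compactly supported observable and every $T$, if and only if $d\ge2$ and $p>\max\{1,d/4\}$. Below this threshold we find the least possible exponent of growth of the response. If the divergence of the drift must also be $O(|x|^{p-1})$, the condition becomes $d\ge 2$ and $p>1+d/2$. The lower bounds hold for every $T$ when $d=1$ or $p=1$, and for small $T$ in the other cases. Above the thresholds, the transfer operators of our examples contract zero-average densities exponentially fast in the unweighted space $L^2(\bR^d)$, and linear response holds for Markov perturbations that are small in $L^2(\bR^d\times\bR^d)$.
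\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Linear response theory describes how the stationary measure of a dynamical system moves when the system is slightly modified. A general framework covering stochastic differential equations (SDEs) is given in \cite{HM}. The optimal response problem reverses the question: given an observable and a budget, it looks for the infinitesimal modification that moves the expectation of the observable the most. It was studied for finite Markov chains in \cite{ADF} and for kernel operators on a compact phase space in \cite{AFG}, where the budget is the $L^2$ norm of the change in the kernel. Recent works treat drift perturbations on the torus \cite{DFGJN} and data-driven computation \cite{FGP}.

Del Sarto, Galatolo and Jain \cite{DGJ} carried this theory to dissipative SDEs on $\bR^d$. They pay for the lack of compactness in two ways. The perturbation must be supported in a compact set $D\times D$, and the transfer operator acts on a weighted space in place of $L^2$. To justify the second choice they show, at the end of their Section~3, that the Ornstein--Uhlenbeck transfer operator has no spectral gap on $L^2(\bR)$. This leaves open whether the two restrictions are forced by the phase space or only by particular equations.

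In this article we find how fast the drift has to be allowed to grow before the restrictions can be removed. They can never be removed on the line, nor for drifts of linear growth. In dimension $d\geq2$ they can be removed for some polynomial drifts. For drifts of size $|x|^p$ whose divergence has the natural size $|x|^{p-1}$, the critical exponent is $1+d/2$. For general locally Lipschitz drifts, which is the class considered in \cite{DGJ}, it drops to $\max\{1,d/4\}$. The drifts that reach this exponent collect the trajectories in a tree of thin channels, arranged so that most initial conditions arrive at the centre at nearly the same time. The idea of equalising travel times along a tree is borrowed from the H-trees that distribute clock signals in circuits \cite{Bak}.

Our examples come down from infinity. For this property see \cite{CCL,BCM} in dimension one and \cite{Ban,HQSY} in higher dimension. We need more than that: there must be a single entrance law, approached at a rate that is square integrable in the initial condition. We are not aware of earlier work on this integrability question, or on the growth of the optimal response with $D$.

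\section{Settings and Results}

Write $\jb{x}=(1+|x|^2)^{1/2}$ and $\hat x=x/|x|$, and let $B_R$ be the ball of radius $R$ centred at $0$. We consider the SDE on $\bR^d$
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+dW_t .
\end{equation}
Assumptions \textbf{A} and \textbf{B} below are those of \cite{DGJ} and are always in force. The third is used only where stated, with $p\ge1$.
\begin{description}
\item[A] (Regularity) $b$ is locally Lipschitz.
\item[B] (Dissipativity) $b(x)\cdot x\le c_1-c_2|x|^2$, with $c_2>0$.
\item[G$_p$] (Growth) $|b(x)|\le C\jb{x}^p$.
\end{description}
Let $\kappa_t(x,y)$ be the transition density, $\mu=f_0\,dx$ the stationary measure, and $\cA=\frac12\Delta+b\cdot\nabla$ the generator. Put
\[
\cP_t\phi(x)=\int\kappa_t(x,y)\phi(y)\,dy,\qquad \cL_tf(y)=\int\kappa_t(x,y)f(x)\,dx .
\]
Given a time step $T>0$, the transfer operator is $\cL=\cL_T$.

As in \cite{DGJ}, an infinitesimal perturbation on $D=\overline{B_R}$ is a kernel $\dot\kappa\in L^2(D\times D)$ with $\int\dot\kappa(x,y)\,dy=0$. The response of $\phi\in L^\infty$ is
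\[
\mathcal J(\dot\kappa)=\sum_{n\ge0}\int\phi\;\cL^n\dot\cL f_0\,dy,\qquad \dot\cL f_0(y)=\int\dot\kappa(x,y)f_0(x)\,dx .
\]
We study the \emph{optimal response}
\[
M_\phi(R)=\max\{\mathcal J(\dot\kappa):\ \norm{\dot\kappa}_2\le1\}
\]
as $R\to\infty$. Our first result gives lower bounds for it.

\begin{maintheorem}\label{res:lower}
Assume \textbf{A} and \textbf{B}.
\begin{enumerate}
\item If $d=1$, then for every $T$ there is $\phi\in C_c^\infty$ with
\[
\limsup_{R\to\infty}\frac{\log M_\phi(R)}{\log R}\ge\frac12 .
\]
\end{enumerate}
In the next three items, $\phi$ is any function in $C_c^\infty$ with $\mu(\phi)\ne0$.
\begin{enumerate}
\setcounter{enumi}{1}
\item Under \textbf{G}$_1$, for every $T$ we have $\limsup_{R\to\infty}R^{-d/2}M_\phi(R)>0$.
\item Under \textbf{G}$_p$, for $T\le T_0(b,\phi)$ and large $R$,
\[
M_\phi(R)\ge cR^{d/2-2p}\ \text{ if }p<\tfrac d4,\qquad M_\phi(R)\ge c\sqrt{\log R}\ \text{ if }p=\tfrac d4 .
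\]
\item Under \textbf{G}$_p$ and $|\dv b|\le C\jb{x}^{p-1}$, for $T\le T_0(b,\phi)$ and large $R$,
\[
M_\phi(R)\ge cR^{d/2+1-p}\ \text{ if }p<1+\tfrac d2,\qquad M_\phi(R)\ge c\sqrt{\log R}\ \text{ if }p=1+\tfrac d2 .
\]
\end{enumerate}
(Theorems~\ref{thm:allT} and~\ref{thm:smallT}.)
\end{maintheorem}

The next definition says that the theory works on the whole space, with no weight and no condition on the support.

\begin{definition}\label{def:global}
The SDE has \emph{global response} at the time step $T$ if there is a Hilbert--Schmidt operator $\cH$ on $L^2(\bR^d)$ with the following properties.
\begin{enumerate}
\item[(i)] $\norm{\cH^n}\le Ce^{-cn}$, and $\cH^nf=\cL^nf$ for every $f\in L^1\cap L^2$ with $\int f=0$.
\item[(ii)] Let $q$ be small enough in $L^2(\bR^d\times\bR^d)$, let $\cQ f=\int q(x,\cdot)f(x)\,dx$, and suppose that $\kappa_T+q$ is a Markov kernel. Then this kernel has a unique invariant probability density $f_q$, and
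\[
\norm{f_q-f_0-(Id-\cH)^{-1}\cQ f_0}_2\le C\norm{q}_2^2 .
\]
\item[(iii)] Let $0\neq\phi\in L^2\cap L^\infty$ and $U=(Id-\cH^*)^{-1}\phi$. Then $M_\phi(R)\to\norm{f_0}_2\norm U_2<\infty$, and the maximisers converge in $L^2(\bR^d\times\bR^d)$ to the normalisation of $f_0(x)U(y)$.
\end{enumerate}
\end{definition}

\begin{maintheorem}\label{res:upper}
Let $d\ge2$ and $p>1$.
\begin{enumerate}
\item There is a $C^\infty$ drift satisfying \textbf{B} and \textbf{G}$_p$ for which the following holds at every time step. If $p>d/4$, the SDE has global response. If $p\le d/4$, then $M_\phi(R)\le CR^{d/2-2p}(\log R)^C$ for each $\phi\in L^2\cap L^\infty$ and large $R$ (Theorem~\ref{thm:tree}).
\item If $d/2<\alpha<p-1$, the drift
\begin{equation}\label{eq:explicit}
b(x)=-\jb{x}^\alpha x+\jb{x}^{p-2}\big(|x|^2e_1-x_1x\big)
\end{equation}
has global response at every time step. It satisfies \textbf{B}, \textbf{G}$_p$ and $|\nabla b|\le C\jb{x}^{p-1}$, and it is a polynomial when $\alpha$ and $p$ are even integers (Theorem~\ref{thm:explicit}).
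\end{enumerate}
\end{maintheorem}

The two results match. To state the conclusion, let
\[
\gamma(b)=\sup_{T>0}\ \sup_{\phi\in C_c^\infty}\ \limsup_{R\to\infty}\frac{\log(1+M_\phi(R))}{\log R}.
\]

\begin{maintheorem}\label{res:threshold}
Among the drifts satisfying \textbf{A}, \textbf{B} and \textbf{G}$_p$,
\[
\min_b\gamma(b)=\begin{cases}d/2&\text{if }d=1\text{ or }p=1,\\ \max\{d/2-2p,\,0\}&\text{otherwise.}\end{cases}
\]
This class contains a drift with $\sup_RM_\phi(R)<\infty$ for all $T>0$ and all $\phi\in C_c^\infty$ if and only if
\[
d\ge2\quad\text{and}\quad p>\max\{1,d/4\}.
\]
If $|\dv b|\le C\jb{x}^{p-1}$ is also required, the condition becomes $d\ge2$ and $p>1+d/2$.
\end{maintheorem}

Result~\ref{res:threshold} follows from Results~\ref{res:lower} and~\ref{res:upper}, together with the bound $\gamma\le d/2$ for $b(x)=-x$, which comes from Lemma~\ref{lem:formula}.

We stress that items (3) and (4) of Result~\ref{res:lower} are proved for small time steps only. We do not know whether a drift tuned to one given $T$ can beat them. For $d\le4$ the threshold $\max\{1,d/4\}=1$ does not use these items, so it holds for each fixed $T$.

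\subsection*{Overview of the paper}
Section~\ref{sec:to} expresses the optimal response through the solution of a Poisson equation, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:global} gives a criterion for global response. It is applied to explicit drifts in Section~\ref{sec:explicit} and to the tree of channels in Section~\ref{sec:tree}. The appendix lists the classical estimates (F1)--(F4) that we use.

The letters $c,C$ denote positive constants that may change from line to line. When $r$ is a large parameter, an event is \emph{overwhelming} if its probability is $1-O(r^{-N})$ for every $N$, uniformly in the initial conditions under consideration.

\section{Transfer operator and optimal response}\label{sec:to}

For $\phi\in L^\infty$ define
\[
u_\phi=\sum_{n\ge0}\big(\cP_{nT}\phi-\mu(\phi)\big).
\]
By (F1) the series converges locally uniformly and $|u_\phi(x)|\le C\log(2+|x|)$. Let $\bar u_R$ be the average of $u_\phi$ on $B_R$, and set
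\[
N_\phi(R)=\norm{u_\phi-\bar u_R}_{L^2(B_R)}=\min_{k\in\bR}\norm{u_\phi-k}_{L^2(B_R)} .
\]
The product form of the maximiser below is the one found in \cite{AFG} on compact spaces.

\begin{lemma}\label{lem:formula}
We have $M_\phi(R)=\norm{f_0}_{L^2(B_R)}N_\phi(R)$. If this number is positive, the maximiser is the normalisation of $f_0(x)(u_\phi(y)-\bar u_R)$ on $B_R\times B_R$.
\end{lemma}

\begin{proof}
The function $\dot\cL f_0$ has compact support and zero average. Hence $\mathcal J(\dot\kappa)=\iint f_0(x)u_\phi(y)\dot\kappa(x,y)\,dx\,dy$. The orthogonal projection of $f_0(x)u_\phi(y)$ on the space of perturbations is $f_0(x)(u_\phi(y)-\bar u_R)$.
\end{proof}

The maximiser is bounded and $\kappa_T$ is bounded below on $B_R\times B_R$. A small step in the optimal direction therefore gives a Markov kernel, so our lower bounds are not caused by a loss of positivity.

\begin{lemma}\label{lem:poisson}
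Let $\phi\in C_c^\infty(B_a)$ with $\mu(\phi)\neq0$, and let $\tau$ be the hitting time of $\overline{B_a}$.
\begin{enumerate}
\item For every $T$, the function $u_\phi(x)+\mu(\phi)\,\bE_x\tau/T$ is bounded.
\item There is $T_0>0$ such that, for $T\le T_0$,
\[
\tfrac12\le \frac{T}{\mu(\phi)}\,\cA u_\phi\le2\qquad\text{almost everywhere outside }B_a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the strong Markov property,
\begin{equation}\label{eq:markov}
u_\phi(x)=-\mu(\phi)\sum_{n\geq 0}\bP_x(nT<\tau)+\bE_x\sum_{n:\,nT\ge\tau}\big(\cP_{nT-\tau}\phi(X_\tau)-\mu(\phi)\big).
\end{equation}
The last sum is bounded by (F1), and the first differs from $\bE_x\tau/T$ by at most $1$. This proves (1).

The function $\cA\phi$ is continuous, is supported in $B_a$, and has $\mu(\cA\phi)=0$. Summing Dynkin's formula over $n$ gives $\cP_tu_\phi-u_\phi=\int_0^t\cP_su_{\cA\phi}\,ds$. By (F2), $\cA u_\phi=u_{\cA\phi}$. Formula \eqref{eq:markov} for $\cA\phi$ then gives, for $|x|>a$,
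\[
T\cA u_\phi(x)=\bE_x\Big[T\sum_{n:\,nT\ge\tau}F(nT-\tau,X_\tau)\Big],\qquad F(t,z)=\cP_t\cA\phi(z).
\]
The function $F$ is continuous on $[0,\infty)\times\partial B_a$ and satisfies $|F|\le Ce^{-ct}$ there. So the Riemann sum in brackets converges as $T\to0$, uniformly in $\tau$ and $X_\tau$, to
\[
\int_0^\infty F(t,X_\tau)\,dt=\mu(\phi)-\phi(X_\tau)=\mu(\phi).\qedhere
\]
\end{proof}

All the drifts in Result~\ref{res:upper} satisfy a stronger form of \textbf{B}:
\begin{description}
\item[B$^+$] $b(x)\cdot x\le C-c|x|^{2+\alpha}$ for some $\alpha>0$.
\end{description}
Under it the kernel is smooth in time, uniformly in the initial condition. Estimates of this type are known (see \cite{MPR,BKRS}), and we include the short argument.

\begin{lemma}\label{lem:smooth}
Assume \textbf{B}$^+$ and \textbf{G}$_p$. Then $\sup_x\norm{\kappa_t(x,\cdot)-f_0}_1\le Ce^{-ct}$. Moreover, for each $t_0>0$,
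\[
|\partial_t^k\kappa_t(x,y)|\le C\jb{y}^{-d-1}\qquad(k=0,1,2,\quad t\ge t_0,\quad x,y\in\bR^d).
\]
\end{lemma}

\begin{proof}
For every $N\geq 2$ we have $\cA\jb{x}^N\le C-c\jb{x}^{N+\alpha}$. By Jensen's inequality, $m(t)=\bE_x\jb{X_t}^N$ satisfies $m'\le C-cm^{1+\alpha/N}$. Hence $m(t)\le C(1+t^{-N/\alpha})$, uniformly in $x$. Together with (F1), this gives the first claim.

Now apply (F3) on the parabolic cylinder of radius $w=c\jb{y}^{-p}$ centred at $(t,y)$, on which the rescaled drift is bounded. We get
\[
|\partial_t^k\kappa_t(x,y)|\le Cw^{-d-2k}\sup_{s\ge t_0/2}\bP_x(|X_s-y|<w)\le C\jb{y}^{p(d+2k)-N},
\]
and we take $N$ large.
\end{proof}

\section{Lower bounds for the response}\label{sec:lower}

By Lemma~\ref{lem:formula}, $M_\phi(R)\ge cN_\phi(R)$ for $R\ge1$. It is therefore enough to bound $N_\phi$ from below.

\begin{theorem}\label{thm:allT}
Items (1) and (2) of Result~\ref{res:lower} hold for $N_\phi$, and hence for $M_\phi$.
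\end{theorem}

\begin{proof}
Let $\phi$, $a$ and $\tau$ be as in Lemma~\ref{lem:poisson}, and put $m(x)=\bE_x\tau$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:averages}
|\bar u_{2R}-\bar u_R|\le CR^{-d/2}N_\phi(2R).
\end{equation}

Under \textbf{G}$_1$ we have $\cA\log\jb{x}\ge-C$, so Dynkin's formula gives $m(x)\ge c\log\jb{x}-C$. By Lemma~\ref{lem:poisson}, $|\bar u_{2^j}|\ge cj$ for large $j$. If $N_\phi(R)=o(R^{d/2})$, then \eqref{eq:averages} would give $\bar u_{2^j}=o(j)$. This proves (2).

Let $d=1$. On each half-line, $m$ is nondecreasing in $|x|$. If $m$ is unbounded, then $|\bar u_R|\to\infty$. By \eqref{eq:averages} this excludes $N_\phi(R)=O(R^{1/2-\varepsilon})$ for every $\varepsilon>0$, and we are done.

Suppose that $m$ is bounded. By the Markov property, $\tau$ has an exponential tail, uniformly in $x$. So (F1) improves to
\begin{equation}\label{eq:unif}
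\sup_x\norm{\kappa_t(x,\cdot)-f_0}_1\le Ce^{-ct}.
\end{equation}
Drive the solutions $X^x$ from all initial conditions $x$ by the same Brownian motion. Then $X_t^x$ is strictly increasing in $x$. Let $X_t^\pm$ be its limits as $x\to\pm\infty$. For $x>a'>a$ and $K>a'$,
\[
\bP(X_t^x>K)\le\frac{m(+\infty)-m(a')}{t}+\bP\Big(\sup_{s\le t}X_s^{a'}>K\Big).
\]
Letting $x$, $K$ and $a'$ tend to infinity, in this order, shows that $X_t^+$ is finite for $t>0$. The same holds for $X_t^-$.

By \eqref{eq:unif} and dominated convergence, for every $\phi\in C_c^\infty$ the limits $u_\phi(\pm\infty)$ exist and
\begin{equation}\label{eq:twoends}
u_\phi(+\infty)-u_\phi(-\infty)=\sum_{n\ge1}\bE\big[\phi(X_{nT}^+)-\phi(X_{nT}^-)\big]=\int\phi'G\,dy,
\end{equation}
where $G(y)=\sum_{n\ge1}\bP(X_{nT}^-\le y<X_{nT}^+)$. The $n$-th term of $G$ is at most $Ce^{-cn}$, again by \eqref{eq:unif}. Thus $G$ is bounded and tends to zero at infinity. Since $\int G>0$, it is not almost everywhere constant, and we can choose $\phi$ for which \eqref{eq:twoends} is nonzero. For this $\phi$ we have $N_\phi(R)\ge c\sqrt R$ for large $R$.
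\end{proof}

\begin{theorem}\label{thm:smallT}
Items (3) and (4) of Result~\ref{res:lower} hold for $N_\phi$, and hence for $M_\phi$.
\end{theorem}

\begin{proof}
Let $T\le T_0$ and $u=T(u_\phi-\bar u_R)/\mu(\phi)$. Then $\frac12\le\cA u\le2$ outside $B_a$.

For (3), let $|x|\ge a+1$ and $w=\jb{x}^{-p}$, and put $g(z)=w^{-2}u(x+wz)$. On $B_1$ we have
\[
\tfrac12\le\tfrac12\Delta g+\beta\cdot\nabla g\le2,\qquad \beta(z)=w\,b(x+wz),\qquad|\beta|\le C .
\]
The diffusion with drift $\beta$ started at $0$ leaves $B_{1/2}$ after an expected time of at least $c$. By Dynkin's formula, $\sup_{B_{1/2}}|g|\ge c$. If $\norm g_{L^2(B_1)}\le1$, then $|\nabla g|\le C$ on $B_{3/4}$ by (F2). So in all cases $\norm g_{L^2(B_1)}\ge c$, that is,
\[
\int_{B(x,w)}u^2\ge c\,w^{d+4}.
\]
Take a maximal disjoint family of such balls with $a+1\le|x|\le R-1$. Balls that meet have comparable radii, so summing over the family gives
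\[
N_\phi(R)^2\ge c\int_{a+1\le|x|\le R-1}\jb{x}^{-4p}\,dx .
\]
This proves (3).

For (4), fix a nonzero $\chi\ge0$ in $C_c^\infty(\{1<|x|<2\})$, and let $\chi_r(x)=\chi(x/r)$ with $r\ge a+1$. Then
\[
c\,r^d\le\int\chi_r\,\cA u=\int u\,\big(\tfrac12\Delta\chi_r-\dv(b\chi_r)\big)\le Cr^{p-1}r^{d/2}\norm u_{L^2(B_{2r}\setminus B_r)} .
\]
Hence $\norm u^2_{L^2(B_{2r}\setminus B_r)}\ge cr^{d+2-2p}$. We sum over dyadic $r\le R/2$.
\end{proof}

\begin{remark}
Suppose that $\norm{\cL^nf}_2\le Ce^{-cn}\norm f_2$ for all $n$ and all zero-average $f\in L^1\cap L^2$. Then $|\int u_\phi f|\le C\norm\phi_2\norm f_2$ for such $f$ with compact support, so $N_\phi$ is bounded. This contraction therefore fails in every case covered by Result~\ref{res:lower}. In particular, the failure seen in \cite{DGJ} for the Ornstein--Uhlenbeck process occurs for every dissipative drift on the line and every dissipative drift of linear growth.
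\end{remark}

\section{Global perturbations and linear response}\label{sec:global}

Given probability densities $\nu_t$, to be thought of as the laws of the process started at infinity, we set
\[
\omega_t(x)=\norm{\kappa_t(x,\cdot)-\nu_t}_1 .
\]

\begin{proposition}\label{prop:criterion}
Assume \textbf{B}$^+$ and \textbf{G}$_p$.
\begin{enumerate}
\item For $\phi\in L^2\cap L^\infty$ we have $M_\phi(R)\le C\big(\norm\phi_2+\norm\phi_\infty\norm{\omega_T}_{L^2(B_R)}\big)$.
\item If $\omega_{T/2}\in L^2(\bR^d)$, the SDE has global response at the time step $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:smooth}, each $\cL_t$ is bounded from $L^1$ to $L^2$, so $f_0\in L^2$. Also $\norm{\cL_tg}_1\le Ce^{-ct}\norm g_1$ whenever $\int g=0$. Up to an additive constant,
\[
u_\phi(x)=\phi(x)+\sum_{n\ge0}\int\phi\;\cL^n\big(\kappa_T(x,\cdot)-\nu_T\big)\,dy .
\]
The sum is at most $C\norm\phi_\infty\omega_T(x)$ in absolute value, which gives (1).

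For (2), define for $f\in L^2$
\[
\mathcal Gf=\int f(x)\big(\kappa_{T/2}(x,\cdot)-\nu_{T/2}\big)dx,\qquad\cH=\cL_{T/2}\mathcal G,\qquad\nu=\cL_{T/2}\nu_{T/2}.
\]
The function $\mathcal Gf$ has zero average, and $\norm{\mathcal Gf}_1\le\norm{\omega_{T/2}}_2\norm f_2$. The kernel of $\cH$ is $\kappa_T(x,y)-\nu(y)$. Its $L^2$ norm in $y$ is at most $C\omega_{T/2}(x)$, so $\cH$ is Hilbert--Schmidt. Moreover,
\begin{equation}\label{eq:split}
\cL f=\cH f+\nu\int f\qquad(f\in L^1\cap L^2).
\end{equation}
It follows that $\cH^n=\cL_{T/2}\cL^{n-1}\mathcal G$, and this proves (i) of Definition~\ref{def:global}.

For small $q$ the spectral radius of $\cH+\cQ$ is less than $1$. Put $f_q=(Id-\cH-\cQ)^{-1}\nu$. By \eqref{eq:split}, the Markov operator $\cL+\cQ$ acts on probability densities in $L^2$ as $f\mapsto\nu+(\cH+\cQ)f$. The iterates of such a density therefore converge to $f_q$ in $L^2$. Hence $f_q\ge0$ and $\int f_q\le1$. Using \eqref{eq:split} again,
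\[
f_q=\Big(1-\int f_q\Big)\nu+(\cL+\cQ)f_q .
\]
Integration gives $\int f_q=1$, so $f_q$ is invariant.

If $g$ is any invariant probability density, then $g\ge(\cL+\cQ)^n\min\{g,K\}$ for every $K$. Letting $n\to\infty$ and then $K\to\infty$ gives $g\ge f_q$, so $g=f_q$. The expansion in (ii) is now the resolvent identity.

Finally, (i) gives $\int u_\phi f=\int Uf$ for every zero-average $f\in L^2$ with compact support. So $u_\phi-U$ is constant. Since $U\in L^2$, we have $|B_R|^{-1/2}\int_{B_R}U\to0$. Thus $(u_\phi-\bar u_R)1_{B_R}\to U$ in $L^2$, and (iii) follows from Lemma~\ref{lem:formula}.
\end{proof}

By \eqref{eq:split}, the operator $\cL$ itself is then unbounded on $L^2$. This is how it can contract the dense subspace of zero-average functions while fixing $f_0$.

To estimate $\omega_t$ we need the process to forget its angular position without any shift in time. For this we use the reflection coupling of \cite{LR}.

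\begin{lemma}\label{lem:coupling}
Let $\Omega'\subset\Omega$ be bounded open sets with $0\notin\overline\Omega$. Suppose that $b(x)\cdot x=\beta(|x|)$ on $\Omega$ for a Lipschitz function $\beta$, and that
\begin{equation}\label{eq:monotone}
(b(x)-b(y))\cdot(x-y)\le-\lambda|x-y|^2\qquad(x,y\in\Omega',\ |x|=|y|).
\end{equation}
Let $|x|=|y|$ and $\lambda t\ge1$. Suppose that, from each of $x$ and $y$, with probability at least $1-\varepsilon$, the process stays in $\Omega$ during $[0,2t]$ and in $\Omega'$ during $[t,2t]$. Then, for $s\ge2t$,
\[
\norm{\kappa_s(x,\cdot)-\kappa_s(y,\cdot)}_1\le4\varepsilon+C\operatorname{diam}(\Omega)\sqrt\lambda\,e^{-\lambda t}.
\]
\end{lemma}

\begin{proof}
Start $X$ at $x$ and $Y$ at $y$, and put $Z=X-Y$. Drive $Y$ by $(Id-2\hat Z\hat Z^\top)dW$ until the two meet, and let them move together afterwards. Before they meet or leave $\Omega$, the difference $K=|X|^2-|Y|^2$ satisfies
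\[
dK=2\big(\beta(|X|)-\beta(|Y|)\big)ds+\frac{2K}{|Z|}\,\hat Z\cdot dW .
\]
This is a linear equation for $K$ with locally bounded coefficients, so $K$ stays equal to zero.

Consequently $d|Z|\le-\lambda|Z|\,ds+2\,dB$ while both processes are in $\Omega'$, where $B=\int\hat Z\cdot dW$ is a Brownian motion. If both behave as in the statement and have not met by time $2t$, then
\[
\operatorname{diam}(\Omega)+2\int_t^se^{\lambda(s'-t)}dB_{s'}>0\qquad\text{for all }s\in[t,2t].
\]
By the reflection principle, this has probability at most $C\operatorname{diam}(\Omega)\sqrt\lambda e^{-\lambda t}$.
\end{proof}

\section{Explicit examples}\label{sec:explicit}

\begin{theorem}\label{thm:explicit}
Let $d\ge2$ and $0<\alpha<p-1$, and let $b$ be given by \eqref{eq:explicit}. For every $t>0$ there is a probability density $\nu_t$ with $\omega_t(x)\le C\jb{x}^{-\alpha}$. In particular, item (2) of Result~\ref{res:upper} holds.
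\end{theorem}

\begin{proof}
We have $b(x)\cdot x=-\jb{x}^\alpha|x|^2$, so \textbf{B}$^+$ holds. Let $r$ be large, $\xi=x_1/|x|$, $\Omega=\{r/2<|x|<2r\}$ and $\Omega'=\Omega\cap\{\xi>1/2\}$. For $|x|=|y|$,
\[
(x_1x-y_1y)\cdot(x-y)=\tfrac12(x_1+y_1)|x-y|^2 .
\]
So \eqref{eq:monotone} holds with $\lambda=cr^{p-1}$. Let $t_r=c'r^{-\alpha}$ with $c'$ small. The drift of $|X|$ in $\Omega$ is $O(r^{1+\alpha})$. Hence, starting from $|x|=r$, staying in $\Omega$ until time $2t_r$ is overwhelming.

To see that the process enters $\Omega'$, let $F=(1+\xi+\varepsilon)^{-1}$, where $\varepsilon=Kr^{-p-1}$, and let $\vartheta=(1+\xi)F$. A computation gives
\[
\frac{\cA F}{F}=-|x|\jb{x}^{p-2}(1-\xi)\vartheta+\frac{F}{2|x|^2}\big[2(1-\xi)\vartheta+(d-1)\xi\big].
\]
If $\vartheta\le1/8$, then $1+\xi\le\varepsilon/7$. Since $d\geq 2$, the bracket is then at most $-1/4$, and $\cA F/F\le-cr^{p-1}/K$. If $\vartheta\ge1/8$ and $\xi\le3/4$, then $\cA F/F\le(-c+C/K)r^{p-1}$.

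Fixing $K$ large, we get $\cA F\le-cr^{p-1}F$ on $\Omega\cap\{\xi\le3/4\}$. As $1/3\le F\le1/\varepsilon$, the probability of staying in this set until time $t_r$ is at most $3\varepsilon^{-1}\exp(-cr^{p-1-\alpha})$. In $\Omega$ the process $\xi(X)$ has drift at least $-Cr^{-2}$ and quadratic variation at most $Cr^{-2}$ per unit time. So, once $\xi\ge3/4$, it stays above $1/2$ until time $2t_r$ on an overwhelming event. By Lemma~\ref{lem:coupling},
\[
\norm{\kappa_s(x,\cdot)-\kappa_s(re_1,\cdot)}_1=O(r^{-N})\qquad(|x|=r,\ s\ge t/2)
\]
for every $N$.

If $r\le|x|\le2r$, the hitting time $\zeta$ of $\partial B_r$ has $\bE\zeta\le Cr^{-\alpha}$, because $\cA|x|\le-cr^{1+\alpha}$ outside $B_r$. The strong Markov property on $\{\zeta\le t/2\}$ and Lemma~\ref{lem:smooth} give
\[
\norm{\kappa_t(x,\cdot)-\kappa_t(re_1,\cdot)}_1\le2\,\bP(\zeta>t/2)+C\,\bE\zeta+O(r^{-N})\le Cr^{-\alpha}.
\]
Hence $\kappa_t(2^ne_1,\cdot)$ converges in $L^1$, and its limit $\nu_t$ satisfies the claim. For $\alpha>d/2$ we conclude by Proposition~\ref{prop:criterion}.
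\end{proof}

\begin{remark}
After a rescaling of space, the experiments of \cite[Section~6]{DGJ} use the double well $b(x)=x-\varepsilon^2x^3$ and two Gaussian observables, one centred and one not. These behave differently as $R\to\infty$.

The expected time to come down from $\pm\infty$ to a point $x$ on the same side is $O(x^{-2})$. By Lemma~\ref{lem:smooth}, $u_\phi-\phi$ approaches its limits at $\pm\infty$ at that rate. For the centred observable the two limits agree, so $M_\phi(R)$ is bounded.

For the other one, the limits differ by $\sum_{n\ge1}\bE g(X^+_{nT})$, as in \eqref{eq:twoends}, where $g(y)=\phi(y)-\phi(-y)$. The function $g$ is odd, so trajectories that have hit $0$ contribute nothing. It has a strict sign on $(0,\infty)$, so the sum is nonzero and $M_\phi(R)\asymp\sqrt R$.
\end{remark}

\section{A drift of optimal growth}\label{sec:tree}

\begin{theorem}\label{thm:tree}
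Let $d\ge2$ and $p>1$. There is a $C^\infty$ drift satisfying \textbf{G}$_p$ and $b(x)\cdot x\le C-c|x|^{p+1}$ with the following property. For every $t>0$ there is a probability density $\nu_t$ such that, for large $r$,
\begin{equation}\label{eq:main}
\int_{r\le|x|\le2r}\omega_t(x)^2\,dx\le C(\log r)^C\big(r^{d-4p}+r^{3-(d+1)p}\big).
\end{equation}
\end{theorem}

The exponent $3-(d+1)p$ is negative. Summing \eqref{eq:main} over dyadic $r$ and using Proposition~\ref{prop:criterion} gives item (1) of Result~\ref{res:upper}.

A trajectory needs a time of order at least $r^{1-p}$ to cross the shell $\{r\le|x|\le2r\}$. Still, we want most points of the shell to be as late as the trajectory coming from infinity, up to an error of about $r^{-2p}$. We build a dense network of channels carrying a clock $h$, which measures how far a point is ahead of that trajectory. The clock is almost zero on the smallest channels, which collect nearly all the volume. It is larger only on the long channels, which are few.

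\subsection{A planar network}

Put
\[
\eta(\sigma)=\sigma^42^{-(p+1)\sigma},\qquad\ell(\sigma)=\sigma^2\eta(\sigma),
\]
and fix a large integer $j_0$. The constants in this subsection and the next depend only on $d$ and $p$.

We work in the strip of points $(w,y)$ with $0\le y\le1$, and call $\sigma=w+y$ the \emph{level} of a point. For $j\ge j_0$ let
\[
Q_j=[j,j+1)\times[0,1),\qquad S_j=[j,\infty)\times[0,1).
\]
A \emph{box} is either one of the $S_j$, or a half-open dyadic square contained in some $Q_j$ and of side at least $\ell(j)$. The \emph{size} $L_Q$ of a square is its side, and $L_{S_j}=2$.

The boxes form a tree under inclusion. We write $Q^+$ for the parent of $Q$, so that $Q_j^+=S_{j+1}^+=S_j$. The minimal boxes are the \emph{leaves}, and $z\vee z'$ is the smallest box containing the leaves $z$ and $z'$. The \emph{corner} of $Q$ is its lower left corner. We denote its level by $\sigma_Q$ and put
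\[
m_Q=\sigma_Q-L_Q .
\]
The channels of the children of $Q$ will start to merge at level $m_Q$. Because of the delay $L_Q$, we have $m_Q-m_{Q^+}\asymp L_Q$ even when $Q$ and $Q^+$ have the same corner.

The \emph{path} of $Q$ goes from the corner of $Q$ to the corner of $Q^+$, first to the left and then down, and continues as the path of $Q^+$. It is the graph $y=y_Q(\sigma)$ of a $1$-Lipschitz function on $[j_0,\sigma_Q]$. We extend $y_Q$ as a constant for $\sigma>\sigma_Q$. Paths overlap, and the next lemma pulls them apart and attaches clocks to them.

\begin{lemma}\label{lem:planar}
For each leaf $z$ with $m_z>j_0$ there are a $2$-Lipschitz function $Y_z:[j_0,m_z]\to[0,1]$ and a smooth function $h_z>0$ on $[j_0,m_z+L_z/8]$ with the following properties, wherever the functions involved are defined.
\begin{enumerate}
\item[(a)] $|Y_z-y_z|\le\ell$.
\item[(b)] $-h_z'\asymp2^{(1-p)\sigma}$, $\ |h_z''|\le C2^{(1-p)\sigma}/\ell(\sigma)$, and
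\[
h_z(\sigma)\le C2^{(1-p)\sigma}\min\{1,\,|m_z-\sigma|+\ell(\sigma)\}.
\]
\item[(c)] Let $z\ne z'$ and $S=z\vee z'$. Then $|Y_z-Y_{z'}|\ge\eta$ for $\sigma\ge m_S$, and $h_z=h_{z'}$ for $\sigma\le m_S+L_S/8$.
\item[(d)] If $z\subset S_k$, then $Y_z=0$ for $\sigma\le k-5/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Ordering the paths.} Order the children of each box by putting lower before upper and, at equal height, right before left. This induces a total order $\prec$ on the leaves, in which the leaves of any box form an interval. We claim that
\begin{equation}\label{eq:order}
z\prec z'\quad\Longrightarrow\quad y_z(\sigma)\le y_{z'}(\sigma)\quad\text{for }\sigma\le\min\{\sigma_z,\sigma_{z'}\}.
\end{equation}
Let $Q\supset z$ and $Q'\supset z'$ be children of $S=z\vee z'$. At a given level, being lower is the same as being further to the right.

Suppose that $Q$ is lower than $Q'$. Until they reach the corner of $S$, the path of $z$ is below the bottom of $Q'$, while the path of $z'$ is either at least that high or on the left side of $S$. Suppose instead that $Q$ is to the right of $Q'$, at the same height. Until they reach the corner of $Q'$, the path of $z'$ is in $Q'$, while the path of $z$ is either to the right of $Q'$ or on its bottom side. In both cases the paths coincide afterwards, and \eqref{eq:order} follows.

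\emph{Separating the paths.} For $Q\ne S_{j_0}$, let $a_Q(\sigma)$ equal $1$ on $[m_{Q^+},\sigma_Q]$ and decrease linearly to $0$ at distance $L_Q/4$ from this interval. Write $Q\prec z$ if all leaves of $Q$ precede $z$. Define
\[
F_z(\sigma,y)=\eta(\sigma)\sum_{Q\prec z}a_Q(\sigma)\Big(1-\frac{|y-y_Q(\sigma)|}{\ell(\sigma)}\Big)_+,\qquad Y_z(\sigma)=y_z(\sigma)+F_z(\sigma,y_z(\sigma)).
\]
If the term of $Q$ is nonzero, then $|\sigma-\sigma_Q|\le5L_Q$ and $L_Q\ge c\ell(\sigma)$. So the corner of $Q$ is within $CL_Q$ of the point with level $\sigma$ and height $y$. There are $O(1)$ such boxes of each size, and $O(\sigma)$ sizes.

Hence $0\le F_z\le C\sigma\eta=C\ell/\sigma$, and the local Lipschitz constant of $F_z$ in each variable is at most $C\sigma\eta/\ell\le1/2$. This gives (a) and the Lipschitz bound. It also gives $Y_z\le1$: for $z\subset Q_j$ we have $y_z\le1-\ell(j)$ everywhere and $y_z=0$ for $\sigma\le j$.

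Let $z\prec z'$ and $\sigma\ge m_S$. Let $Q$ be the largest box with $z\subset Q\subsetneq S$ and $\sigma\le\sigma_Q$. Either $Q^+=S$ or $\sigma>\sigma_{Q^+}$, and in both cases $a_Q(\sigma)=1$. Also $y_Q(\sigma)=y_z(\sigma)$. The sum defining $F_{z'}$ contains all the terms of $F_z$ and, in addition, the term of $Q$. With $g=y_{z'}(\sigma)-y_z(\sigma)\ge0$ we obtain
\[
Y_{z'}-Y_z\ge g-\tfrac12g+\eta\,(1-g/\ell)\ge\eta .
\]
This is the first part of (c).

If $Q\prec z\subset S_k$, then $Q^+\subset S_k$, so $m_{Q^+}\ge k-2$. Thus $a_Q=0$ for $\sigma\le k-5/2$, which gives (d).

\emph{The clocks.} For a box $Q\subset Q_j$ or $Q=S_j$, define on the interval $I_Q=\{|\sigma-m_Q|\le L_Q/8\}$ the function
\[
h^Q(\sigma)=2^{(1-p)j}\big(L_Q+c_0(m_Q-\sigma)\big).
\]
The interval $I_{Q^+}$ lies below $I_Q$, at a distance comparable to $L_Q$. If $c_0>0$ is small, the values of $h^{Q^+}$ exceed those of $h^Q$ by an amount comparable to $2^{(1-p)j}L_Q$. For $Q=S_j$ this is where $p>1$ is used.

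So we can join $h^Q$ to $h^{Q^+}$ smoothly, with slope comparable to $-2^{(1-p)j}$ and second derivative $O(2^{(1-p)j}/L_Q)$. Fix one such junction for each $Q$. Let $h_z$ be the function obtained by concatenating these pieces along the chain of boxes containing $z$. Then (b) and the second part of (c) hold.
\end{proof}

\subsection{The network in $\bR^d$}

The level of $x\in\bR^d\setminus\{0\}$ is $\sigma(x)=\log_2|x|$, and we write $x'=x-x_1e_1$. Since $d\geq 2$, there is a bi-Lipschitz map $\Theta$ from the hemisphere $\{|x|=1,\ x_d\ge0\}$ onto $[0,1]^{d-1}$ that sends the boundary point $e_1$ to $0$. Extend $\Theta$ to the sphere as an even function of $x_d$. The extension is Lipschitz, and $\Theta^{-1}(0)=\{e_1\}$.

For a tuple of leaves $\zz=(z_1,\dots,z_{d-1})$ let $m_\zz=\min_im_{z_i}$. We only use tuples with $m_\zz>j_0$ and
\begin{equation}\label{eq:tuple}
\max_im_{z_i}\le m_\zz+K\ell(m_\zz),
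\end{equation}
where $K$ is a large constant. Define $h_\zz=\frac1{d-1}\sum_ih_{z_i}$ and
\[
\Gamma_\zz=\big\{x:\ j_0\le\sigma(x)\le m_\zz,\ \ \Theta(\hat x)=(Y_{z_1},\dots,Y_{z_{d-1}})(\sigma(x))\big\}.
\]
The set $\Gamma_\zz$ is the union of two curves along which $\hat x$ is a $C$-Lipschitz function of the level. By (d), the union $\Gamma=\bigcup\Gamma_\zz$ is locally a finite union of closed arcs, and it contains the positive $x_1$-axis beyond level $j_0$.

Put $\psi(x)=\dist(x,\Gamma)$ and $\rho(x)=\sigma(x)^3|x|^{-p}$, and let
\[
\cN_\zz=\{x:\ \sigma(x)>j_0+3,\ \dist(x,\Gamma_\zz)<\rho(x)\},\qquad\cN=\bigcup\cN_\zz .
\]

\begin{lemma}\label{lem:network}
For large $j_0$ the following statements hold.
\begin{enumerate}
\item $\psi(x)\le C\sigma(x)^6|x|^{-p}$ when $\sigma(x)>j_0+3$.
\item The formula $h(x)=h_\zz(\sigma(x))$ on $\cN_\zz$ defines a smooth function on $\cN$, with
\[
0<h\le C|x|^{1-p},\qquad\nabla h=-|\nabla h|\,\hat x,\qquad|\nabla h|\asymp|x|^{-p},\qquad|\Delta h|\le1 .
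\]
\item For large integers $n$, the set
\[
\cT_n=\{x:\ x_1>0,\ |x'|<\rho(x),\ |\sigma(x)-n-\tfrac14|<\tfrac15\}
\]
lies in $\cN$. On $\cT_n$ we have $\psi=|x'|$, and $h$ depends only on $|x|$. A continuous path in $\cN$ that starts above level $n+9/2$ is in $\cT_n$ when it first reaches level $n+1/4$.
\item Let $h^*(x)$ be the supremum of $h$ over the points of $\cN$ within $\sigma(x)^7|x|^{-p}$ of $x$. Then $\int_{r\le|x|\le2r}(h^*)^2\,dx$ is bounded by the right side of \eqref{eq:main}.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given a level $\sigma$ and a height $y$, take a leaf $z$ whose closure contains the point of height $y$ and level $\sigma+C'\ell(\sigma)$. If $C'$ is large, then $\sigma\le m_z\le\sigma+C\ell(\sigma)$ and $|Y_z(\sigma)-y|\le C\ell(\sigma)$. Do this for each coordinate of $\Theta(\hat x)$. For large $K$ the resulting tuple satisfies \eqref{eq:tuple}, so $\psi(x)\le C|x|\,\ell(\sigma(x))$.

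(2) Note that $\rho=|x|\eta/\sigma$. On $\cN_\zz$ the level exceeds $m_\zz$ by at most $C\eta/\sigma$, so $h_\zz(\sigma(x))$ is defined there.

Let $x\in\cN_\zz\cap\cN_{\zz'}$. There is a level within $C\eta/\sigma$ of $\sigma(x)$ at which all $Y_{z_i}$ and $Y_{z_i'}$ are defined and $|Y_{z_i}-Y_{z_i'}|\le C\eta/\sigma<\eta$. By (c),
\begin{equation}\label{eq:overlap}
\text{for each }i,\quad\text{either}\quad z_i=z_i'\quad\text{or}\quad\sigma(x)\le m_{z_i\vee z_i'}+\eta(\sigma(x)).
\end{equation}
A box $S$ with $|m_S-\sigma(x)|\le1$ has $L_S\ge c\ell(\sigma(x))$, which is much larger than $\eta(\sigma(x))$. So (c) shows that $h_\zz=h_{\zz'}$ near $\sigma(x)$, and $h$ is well defined and smooth. The bounds follow from (b). In particular, $|\Delta h|\le C|x|^{-1-p}/\ell=C\sigma^{-6}$.

(3) Let $k=n+3$, and call a tuple \emph{old} if all its leaves lie in $S_k$. If $z\subset S_k$ and $z'\not\subset S_k$, then $z\vee z'=S_j$ for some $j<k$, so $m_{z\vee z'}\le n$.

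Consider the levels in $[n,n+1/2]$. By (d), the curves of old tuples coincide there with the axis. By (c), they have the same clock, and all other curves are at distance at least $c|x|\eta=c\sigma\rho$ from the positive axis. This proves the claims about $\cT_n$.

By \eqref{eq:overlap}, above level $n+1/8$ the open sets $\cN_\zz$ of old tuples are disjoint from those of the other tuples. A leaf outside $S_k$ has $m_z<n+4$. So the path starts in the union of the old $\cN_\zz$, and by continuity it stays there until it reaches level $n+1/4$.

(4) Write $\ell=\ell(\log_2r)$, and let $L$ be dyadic with $C\ell\le L\le1$. Suppose that $h_\zz(\sigma)>C'r^{1-p}L$ at a level with $2^\sigma\in[r/2,4r]$, where $C'$ is large. By (b) and \eqref{eq:tuple}, we have $m_{z_i}\ge\sigma+2L$ for \emph{every} $i$.

At level $\sigma$, the path of $z_i$ has then passed the corner of the square of side $L$ containing $z_i$. So it lies on a line $w\in L\mathbb Z$ or $y\in L\mathbb Z$. Consequently, if $h^*(x)>C'r^{1-p}L$, each coordinate of $\Theta(\hat x)$ is within $C\ell\log r$ of $L\mathbb Z\cup(\sigma(x)+L\mathbb Z)$. Such points fill a volume of at most $Cr^d(\ell\log r/L)^{d-1}$ in the shell. Summing over $L$,
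\[
\int_{r\le|x|\le2r}(h^*)^2\,dx\le C(\log r)^C\,r^{d+2-2p}\,\big(\ell^2+\ell^{d-1}\big).
\]
It remains to substitute $\ell=(\log_2r)^6r^{-1-p}$.
\end{proof}

\subsection{The drift}

Let $V=(1-\frac12\Delta h)/|\nabla h|$ on $\cN$ and $V=|x|^p$ elsewhere, so that $V\asymp|x|^p$. Let $\Pi$ be the orthogonal projection on $x^\perp$, and set $\nabla\psi=0$ where $\psi$ is not differentiable. Define
\[
b_0(x)=-V(x)\,\hat x-A|x|^p\,(1+\psi(x))\,\Pi\nabla\psi(x)\qquad\text{for }\sigma(x)>j_0+3,
\]
and $b_0(x)=-x$ otherwise. The first term keeps the clock on time. The second pushes towards the network, and it is tangent to the spheres, so it does not affect dissipativity. We have $|b_0|\le C\jb{x}^p$, $\ b_0\cdot x\le C-c|x|^{p+1}$, and
\begin{equation}\label{eq:clock}
\tfrac12\Delta h+b_0\cdot\nabla h=1\qquad\text{on }\cN .
\end{equation}

\begin{lemma}\label{lem:attract}
If $A$ is large, then $b_0\cdot\nabla\psi\le-c|x|^p$ almost everywhere on $\{\sigma>j_0+3\}$. Moreover, for large $n$, the field $b_0$ satisfies \eqref{eq:monotone} on $\cT_n$ with $\lambda=c2^{pn}$.
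\end{lemma}

\begin{proof}
At almost every $x$ we have $\nabla\psi=(x-z)/|x-z|$, where $z$ is the nearest point of $\Gamma$. A curve of $\Gamma$ leaves $z$ towards lower levels. It has a limiting direction $-\hat z+e$, with $e\perp z$ and $|e|\le C$. Since $z$ is nearest, $\nabla\psi\cdot(-\hat z+e)\le0$.

So the angle between $\nabla\psi$ and $-\hat z$ is at least $c$. By Lemma~\ref{lem:network}(1), the same is true with $-\hat x$ in place of $-\hat z$. Hence either $|\Pi\nabla\psi|\ge c$ or $\hat x\cdot\nabla\psi\ge1/2$. The first claim follows from
\[
b_0\cdot\nabla\psi\le-V\,\hat x\cdot\nabla\psi-A|x|^p\,|\Pi\nabla\psi|^2 .
\]

On $\cT_n$ the function $V$ is radial, so the term $-V\hat x$ contributes a nonpositive amount to the left side of \eqref{eq:monotone}. Also
\[
(1+\psi)\Pi\nabla\psi=G-g\hat x,\qquad G=\frac{x'}{|x'|}+x',\qquad g=\frac{|x'|+|x'|^2}{|x|}.
\]
For $x,y\in\cT_n$ with $|x|=|y|$, we have $(G(x)-G(y))\cdot(x-y)\ge|x'-y'|^2\ge\frac12|x-y|^2$, while
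\[
\big(g(x)\hat x-g(y)\hat y\big)\cdot(x-y)=\frac{g(x)+g(y)}{2|x|}\,|x-y|^2\le\tfrac14|x-y|^2 .\qedhere
\]
\end{proof}

We now smooth $b_0$ by averaging over rotations and dilations. Let $(\chi_k)$ be a smooth, radial, dyadic partition of unity. Let $\pi_k$ be probability measures with smooth densities on the group $(0,\infty)\times SO(d)$, supported near the identity. Set
\[
b(x)=\sum_k\chi_k(x)\int O^{-1}b_0(Ox)\,\pi_k(dO).
\]
The group acts transitively on $\bR^d\setminus\{0\}$, and $b=-x$ near $0$, so $b$ is smooth. It satisfies \textbf{G}$_p$ and $b\cdot x\le C-c|x|^{p+1}$, with constants independent of the $\pi_k$.

We take the supports of the $\pi_k$ so small that two more properties hold for all large $n$. First, on
\[
\Omega_n=\{x:\ x_1>0,\ |x'|<\rho(x)/2,\ |\sigma(x)-n-\tfrac14|<\tfrac18\}
\]
the average only involves values of $b_0$ in $\cT_n$. So $b\cdot x$ is radial on $\Omega_n$, and \eqref{eq:monotone} holds there with $\lambda=c2^{pn}$. Second, let $\zeta_n$ be the minimum of $1$ and the exit time from $\{n<\sigma<n+8\}$. Then, for all initial conditions in this shell,
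\begin{equation}\label{eq:error}
\bE\int_0^{\zeta_n}|b-b_0|(X_s)\,ds\le e^{-2^{n+1}} .
\end{equation}
This can be arranged by (F4), because $b\to b_0$ in $L^{d+1}_{loc}$ as the supports shrink, and each $\pi_k$ is constrained by finitely many $n$.

\subsection{Arrival times}

In this subsection $n$ is large and
\[
r=2^n,\qquad v=r^p,\qquad\varepsilon=n^2/v .
\]
By \eqref{eq:error}, the event $\int_0^{\zeta_n}|b-b_0|(X_s)\,ds\le e^{-r}$ is overwhelming. We first show that the network captures the process and keeps it.

\begin{lemma}\label{lem:capture}
For $n<\sigma(x)<n+8$, the following event is overwhelming:
\[
\psi(X_s)\le4\varepsilon+\big(\psi(x)-cvs\big)_+\qquad\text{for all }s\le\zeta_n .
\]
\end{lemma}

\begin{proof}
The function $\Psi=(\psi^2+\varepsilon^2)^{1/2}$ is the minimum over $z\in\Gamma$ of $(|x-z|^2+\varepsilon^2)^{1/2}$. These functions have Hessian at most $\varepsilon^{-1}Id$. So $\Psi$ is semiconcave, and $\Delta\Psi\le d/\varepsilon=dv/n^2$ as a distribution.

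Apply It\^o's formula to mollifications of $\Psi$ and pass to the limit, using that $X_s$ has a density. For $s\le s'\le\zeta_n$ we obtain
\[
\Psi(X_{s'})-\Psi(X_s)\le\int_s^{s'}\Big(b\cdot\nabla\Psi(X_\theta)+\frac{dv}{2n^2}\Big)d\theta+\mathsf N_{s'}-\mathsf N_s,
\]
where $\mathsf N=\int\nabla\Psi(X)\cdot dW$. By Lemma~\ref{lem:attract}, there is $c_*\in(0,1)$ with $b_0\cdot\nabla\Psi+dv/(2n^2)\le-c_*v$ almost everywhere in the part of the shell where $\Psi\ge2\varepsilon$.

Cut $[0,1]$ into intervals of length $\varepsilon/v$. Since $|\nabla\Psi|\le1$, the oscillation of $\mathsf N$ on one of them exceeds $c_*\varepsilon/2$ with probability at most $2e^{-c\varepsilon v}=2e^{-cn^2}$. So, on an overwhelming event,
\[
|\mathsf N_{s'}-\mathsf N_s|\le\varepsilon+\tfrac12c_*v(s'-s)\qquad\text{for all }0\le s\le s'\le1 .
\]
It follows that $\Psi(X_{s'})\le\Psi(X_s)+\varepsilon+e^{-r}-\frac12c_*v(s'-s)$ whenever $\Psi(X)\ge2\varepsilon$ throughout $[s,s']$. Take for $s$ the last time before $s'$ at which $\Psi(X)\le2\varepsilon$, or $s=0$ if there is none.
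\end{proof}

Let $g_n=2^{n+1/4}e_1$ and $\theta_n=h(g_n)$, so that $\theta_n\le Cr^{1-p}$.

\begin{lemma}\label{lem:arrival}
Fix $t>0$, and put $\nu_t^n=\kappa_{t-\theta_n}(g_n,\cdot)$. For large $n$,
\begin{align}
\norm{\kappa_t(x,\cdot)-\nu_t^n}_1&\le C\big(h^*(x)+n^6v^{-2}\big)&&\text{if }n+5\le\sigma(x)\le n+6,\label{eq:arr1}\\
\norm{\nu_t^k-\nu_t^n}_1&\le Cv^{-2}&&\text{if }k\in\{n+5,n+6\}.\label{eq:arr2}
\end{align}
\end{lemma}

\begin{proof}
We treat both estimates together. For \eqref{eq:arr1}, start the process at $x$, and set $\theta=0$ and $t_*=C_1n^6v^{-2}$. For \eqref{eq:arr2}, start it at $g_k\in\Gamma$, and set $\theta=\theta_k$ and $t_*=0$. In both cases we have to compare $\kappa_{t-\theta}(X_0,\cdot)$ with $\nu_t^n$.

Let $\zeta$ be the minimum of $C_1r/v$ and the exit time from $\{n+1/4<\sigma<n+8\}$. In this shell $|b|\le Cv$, and the drift of $|X|$ is at most $-cv$. Together with Lemmas~\ref{lem:network}(1) and~\ref{lem:capture}, this shows that for large $C_1$ there is an overwhelming event $E$ on which:
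\begin{itemize}
\item $\zeta>t_*$ and $\sigma(X_\zeta)=n+1/4$;
\item $|X_{t_*}-X_0|\le Cn^6/v$;
\item $\psi(X_s)\le4\varepsilon$, and hence $X_s\in\cN$, for $t_*\le s\le\zeta$;
\item $\int_0^\zeta|b-b_0|(X_s)\,ds\le e^{-r}$.
\end{itemize}

\emph{The arrival point is forgotten.} By Lemma~\ref{lem:network}(3), on $E$ the point $y=X_\zeta$ lies in $\cT_n$, with $|y|=|g_n|$ and $|y'|\le4\varepsilon$. In particular $h(X_\zeta)=\theta_n$.

By Lemma~\ref{lem:capture} and the bound $|b|\le Cv$, a process started at such a point $y$, or at $g_n$, stays in $\Omega_n$ for a time $cr/v$ on an overwhelming event. We apply Lemma~\ref{lem:coupling} with $\Omega=\Omega'=\Omega_n$ and $\lambda=cv$. It gives $\norm{\kappa_s(y,\cdot)-\kappa_s(g_n,\cdot)}_1=O(r^{-N})$ for $s\ge t/2$ and every $N$.

Put $\Xi=\zeta+\theta-\theta_n$, so that $|\Xi|\le Cr^{1-p}$. By the strong Markov property,
\[
\kappa_{t-\theta}(X_0,\cdot)=\bE\,\kappa_{t-\theta_n-\Xi}(g_n,\cdot)+O(r^{-N})\qquad\text{in }L^1 .
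\]
Taylor's formula in time, with the bounds of Lemma~\ref{lem:smooth}, now yields
\begin{equation}\label{eq:taylor}
\norm{\kappa_{t-\theta}(X_0,\cdot)-\nu_t^n}_1\le C|\bE\,\Xi|+C\,\bE\,\Xi^2+O(r^{-N}).
\end{equation}

\emph{The arrival time is read from the clock.} Let
\[
\mathsf M=\int_{\min\{t_*,\zeta\}}^{\zeta}1_{\cN}(X_s)\,\nabla h(X_s)\cdot dW_s .
\]
Then $\bE\,\mathsf M=0$ and $\bE\,\mathsf M^2\le Cv^{-2}\,r/v\le Cv^{-2}$. On $E$, It\^o's formula and \eqref{eq:clock} give
\[
\theta_n=h(X_{t_*})+\zeta-t_*+\mathsf M+O(e^{-r}),
\]
that is, $\Xi+\mathsf M=\theta-h(X_{t_*})+t_*+O(e^{-r})$.

So on $E$ we have $|\Xi+\mathsf M|\le\delta$, where $\delta=h^*(x)+Cn^6v^{-2}$ in the first case and $\delta=Ce^{-r}$ in the second. In both cases $\delta\le1$. Off $E$ we use $|\Xi|\le1$ and the Cauchy--Schwarz inequality. This gives
\[
|\bE\,\Xi|\le\delta+O(r^{-N}),\qquad\bE\,\Xi^2\le2\delta^2+Cv^{-2}.
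\]
Inserting these bounds in \eqref{eq:taylor} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By \eqref{eq:arr2}, $\norm{\nu_t^{n+6}-\nu_t^{n+5}}_1\le C2^{-2pn}$. So $\nu_t^n$ converges in $L^1$ to a probability density $\nu_t$, and $\norm{\nu_t^n-\nu_t}_1\le C2^{-2pn}$. By \eqref{eq:arr1}, for large $|x|$,
\[
\omega_t(x)\le C\big(h^*(x)+(\log|x|)^6|x|^{-2p}\big).
\]
We square, integrate over $\{r\le|x|\le2r\}$, and use Lemma~\ref{lem:network}(4).
\end{proof}

\appendix

\section{Recap of classical estimates}

\noindent\textbf{(F1)} Under \textbf{A} and \textbf{B}, the SDE \eqref{eq:sde} has a unique global solution. It has finite moments and depends continuously on the initial condition. The densities $\kappa_t$ and $f_0$ are positive and continuous, and
\[
\norm{\kappa_t(x,\cdot)-f_0}_1\le C\jb{x}^2e^{-ct}.
\]
See \cite{BKRS} for the densities, and \cite[Theorem~6.1]{MT}, with the Lyapunov function $\jb{x}^2$, for the convergence.

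\medskip
\noindent\textbf{(F2)} If $g$ and $F$ are continuous and $g(X_t)-\int_0^tF(X_s)\,ds$ is a martingale for every initial condition, then $g\in W^{2,q}_{loc}$ for all $q<\infty$ and $\cA g=F$. This follows by comparing $g$ with solutions of the Dirichlet problem on balls. If $\frac12\Delta g+\beta\cdot\nabla g=F$ on $B_1$ and $|\beta|\le K$, then
\[
\norm{\nabla g}_{L^\infty(B_{3/4})}\le C(d,K)\big(\norm g_{L^2(B_1)}+\norm F_{L^\infty(B_1)}\big).
\]
See \cite[Chapters~8 and~9]{GT}.

\medskip
\noindent\textbf{(F3)} Let $\beta$ be Lipschitz and independent of time, with $|\beta|\le K$. If $\partial_tg=\dv(\frac12\nabla g-\beta g)$ on $(-1,1)\times B_1$, then
\[
|\partial_t^kg(0,0)|\le C(d,K,k)\norm g_{L^1((-1,1)\times B_1)} .
\]
For $k=0$ this is the local boundedness theorem \cite{AS}. For $k\ge1$, note that $\partial_tg$ is again a solution. Test the equation with $\chi^2\partial_tg$, where $\chi$ is a cutoff, and use Caccioppoli's inequality for $g$ and for $\partial_tg$. On concentric cylinders $C_s\subset C_{s'}$ this gives
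\[
\norm{\partial_tg}^2_{L^2(C_s)}\le C(s'-s)^{-2}\norm g_{L^2(C_{s'})}\norm{\partial_tg}_{L^2(C_{s'})} .
\]
The usual absorption argument then bounds $\partial_tg$ by $g$ in $L^2$, and one iterates.

\medskip
\noindent\textbf{(F4)} (Krylov's estimate \cite[Chapter~2]{Kry}.) Let $\Omega$ be a bounded domain on which $|b|\le K$, and let $\zeta$ be the minimum of $1$ and the exit time from $\Omega$. Then
\[
\sup_{x\in\Omega}\bE_x\int_0^\zeta|F(X_s)|\,ds\le C(\Omega,K)\norm F_{L^{d+1}(\Omega)} .
\]

\end{document}
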